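# The Resolution Limits of Conditional Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature selection asks which features are relevant within distance $r$ of each point of the feature space. Gimenez and Zou (2019) controlled its false discovery rate (FDR) one point at a time, and asked for a criterion that covers many points jointly. We consider the FDR of the whole map from points to selected features. For a categorical response and a fixed number $d$ of continuous features with known distribution, we determine the exact asymptotic power attainable with $n$ observations. The optimal power is a step function of the resolution. It can jump only at the scales $r=n^{-2/k}$, $k=1,\dots,d-1$, and all these jumps can occur in a single model. The height of each step is the value of a variational problem that does not involve $n$. We construct a procedure that attains this value and controls the FDR in finite samples for every conditional distribution of the response. Its power tends to one as soon as $r\gg n^{-2/(d-1)}$, even when almost all neighborhoods contain no observation.

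## 1. Introduction

A response $Y$ is observed together with $d$ features $X=(X_1,\dots,X_d)$, and we want to know which features matter. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) answer this question with finite-sample FDR control. When the feature distribution $P^X$ is known, they need no assumption on $Y\mid X$. Their answer is a single list, but relevance often varies across a population. For example, the expression level of a gene may affect disease risk only in patients in whom another pathway is active.

Gimenez and Zou (2019) formalized this through $r$-local null features, which have no effect anywhere within distance $r$ of a point $x$. Their procedure controls the FDR separately at finitely many well-separated points. Two questions remain. One is how to control errors jointly over many points, which they propose as future work. The other is how small $r$ can be. They expect the limit to be set by the amount of data near $x$.

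Later work has addressed related problems. Gablenz et al. (2026) test local hypotheses on subgroups learned from the data, where a discovery means that a feature matters somewhere in a subgroup. For one randomized binary treatment, Duan et al. (2021) identify affected participants with FDR control, and Li and Zhang (2026) bound the size of the largest unaffected region. The closest results on fundamental limits concern confidence intervals for a regression function. Barber (2020) and Lee and Barber (2021) show that distribution-free intervals can shrink only when the effective support of $X$ has fewer than about $n^2$ points. None of these works gives the best possible power of a selection among several features at a given resolution.

**Our Contributions.** We determine this power, with matching upper and lower bounds (Theorem 3.1). There are $d$ regimes, separated by the scales $n^{-2/k}$. In the coarsest regime the power tends to one. That regime extends down to the *square* of the radius at which pointwise guarantees become powerless.

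The other regimes arise from the interplay between features. A model can conceal local nulls by oscillating rapidly in some features, but it thereby makes those features non-null. The resolution decides how many features it must give up. We identify every null pattern that can be concealed at a given resolution.

We borrow pair statistics and random cell labels from the line of work of Lee and Barber (2021), and limit arguments from the theory of exchangeable arrays and quasirandom hypergraphs. The main new ingredient is a sharp rule for which oscillations $n$ observations can detect (Definition 3.1 and Lemma A.1).

## 2. Local Null Features and the False Discovery Rate of a Selection Map

**Preliminaries.** Fix $d\ge2$ and a level $q\in(0,1)$, and write $[d]=\{1,\dots,d\}$. The features have a known density $\rho$ on $[0,1)^d$ with $0<c_0\le\rho\le C_0$. The response takes values in a finite set $\mathcal Y$. A *model* is any Borel map $x\mapsto p(x)=(p(y\mid x))_{y\in\mathcal Y}$ into the probability vectors. We observe $n$ independent copies of $(X,Y)$. The *$N$-grid* is the partition of $[0,1)^d$ into $N^d$ equal half-open cubes. Norms of functions of $x$ refer to the uniform measure.

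**Local Null Features.** We use the hypotheses of Gimenez and Zou (2019), written as sets of pairs $(j,x)$.

**Definition 2.1.** A pair $(j,x)$ belongs to $\mathcal H_0^0(p)$ if $p$ is almost everywhere constant on the line through $x$ in direction $j$. For $r>0$, it belongs to $\mathcal H_0^r(p)$ if $(j,z)\in\mathcal H_0^0(p)$ for all $z$ in the cube with $\|z-x\|_\infty<r$. The complement of $\mathcal H_0^0(p)$ is $\mathcal H_1(p)$.

Membership of $(j,x)$ in these sets does not depend on $x_j$.

**False Discovery Rate.** A selection map $x\mapsto S(x)\subset[d]$ is also a set of pairs. Let $\mu$ be the product of the uniform law on $[d]$ and $P^X$, and put $\langle\phi,\nu\rangle=\int\phi\nu\,d\mu$.

**Definition 2.2.** With $0/0=0$, let
$$
\mathrm{FDP}^r(S)=\frac{\mu(S\cap\mathcal H_0^r)}{\mu(S)},\qquad
\mathrm{Power}(S)=\frac{\mu(S\cap\mathcal H_1)}{\mu(\mathcal H_1)}.
$$
A possibly randomized procedure $\hat S$ is *valid at resolution $r$* if $\mathbb E_p[\mathrm{FDP}^r(\hat S)]\le q$ for every model $p$.

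If each individual in the population receives the list $S(X)$, then $\mathrm{FDP}^r$ is the fraction of false entries among all these lists. It is the average of the local FDP of Gimenez and Zou, weighted by the length of the list. For a constant map and $r\ge1$, it is the usual FDP.

Control at a fixed point does require data close to the lines through that point.

**Proposition 2.1.** *Suppose that the local FDR at $x$, the expected fraction of $r$-local nulls in $\hat S(x)$, is at most $q$ for every model. Then every $p$ satisfies $\mathbb P_p(\hat S(x)\ne\emptyset)\le q+C_0dn(2r)^{d-1}$.*

*Proof.* Replace $p$ by a constant on all axis-parallel lines that meet the $r$-ball around $x$. Every feature is now an $r$-local null at $x$, so $\hat S(x)$ is nonempty with probability at most $q$. The law of the data has changed by at most $C_0dn(2r)^{d-1}$ in total variation. ∎

Validity will always refer to all models. Power will be evaluated at the following ones.

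**Definition 2.3.** A model is *regular* if its probabilities are bounded away from zero, it is uniformly continuous on each cell of some grid, $\mu(\mathcal H_1)>0$, and the boundary of $\mathcal H_1$ has measure zero.

## 3. Optimal Selection at Every Resolution

### 3.1 Hidden Models

We say that a sequence $r=r_n\ge0$ has *order* $k\in\{0,\dots,d-1\}$ if
$$
n^2r^k\to\infty\qquad\text{and}\qquad n^2r^{k+1}\to0 .
$$
The first condition is dropped when $k=0$, and the second when $k=d-1$. In particular, $r=0$ has order $0$.

To motivate the next definition, cut each feature into $N\approx1/r$ bins. About $\min(n,n^2/N^{|U|})$ disjoint pairs of observations share their bins in all features of a set $U$. A search over all sign functions of $t$ binned features requires about $N^t$ pairs. For $t\le|U|$, the two can therefore be combined when $N^{|U|+t}\ll n^2$.

**Definition 3.1.** A pair $(U,t)$, with $U\subset[d]$ and an integer $0\le t\le|U|$, is *$k$-admissible* if $|U|+t\le k$. Its *visible family* is
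$$
\mathcal D(U,t)=\{B\subset[d]:\ B\subset U\ \text{or}\ |B|\le t\}.
$$

Let $\xi=(\xi_B)_{B\subset[d]}$ be independent uniform variables on $[0,1]$. The variable $\xi_B$ represents a rapidly oscillating function of the features in $B$.

**Definition 3.2.** A *hidden model of order $k$* for $p$ is a measurable probability vector $G(x,\xi)$ such that, for every $k$-admissible $(U,t)$,
$$
\mathbb E\big[G(x,\xi)\mid \xi_B,\ B\in\mathcal D(U,t)\big]=p(x)\quad\text{for almost every }(x,\xi). \tag{1}
$$
Let $E_j$ denote uniform averaging over $x_j$ and all $\xi_B$ with $j\in B$. Let $\Gamma_j=\{E_j|G-E_jG|=0\}$ be the event that $G$ does not depend on these variables. The *null profile* of $G$ is
$$
\nu_j(x)=\mathbb P_\xi\big((x,\xi)\in\Gamma_j\big).
$$
We write $\mathcal V_k(p)$ for the set of null profiles of hidden models of order $k$.

With $\phi$ ranging over measurable functions from $[d]\times[0,1)^d$ to $[0,1]$, define
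$$
\Pi_k(p)=\sup\left\{\frac{\langle\phi,1_{\mathcal H_1}\rangle}{\mu(\mathcal H_1)}:\ \langle\phi,\nu\rangle\le q\langle\phi,1\rangle\ \text{ for all }\nu\in\mathcal V_k(p)\right\}, \tag{2}
$$
$$
q_k(p)=\inf_{\langle\phi,1\rangle>0}\ \sup_{\nu\in\mathcal V_k(p)}\frac{\langle\phi,\nu\rangle}{\langle\phi,1\rangle}.
$$

The sets $\mathcal V_k$ decrease with $k$, so $\Pi_0\le\dots\le\Pi_{d-1}$. For $k=d-1$, apply (1) with $U=[d]\setminus\{j\}$ and $t=0$. On $\Gamma_j$ it gives $p(x)=E_jG$, which does not depend on $x_j$. Every profile thus vanishes almost everywhere on $\mathcal H_1$. Taking $\phi=1_{\mathcal H_1}$ shows that
$$
\Pi_{d-1}(p)=1,\qquad q_{d-1}(p)=0 .
$$

### 3.2 The Selection Procedure

The procedure builds a confidence set of models and selects a map whose FDP is small under all of them. It uses two powers of two, $N\ge L\ge3/q$.

Let $a(x)\in[N]^d$ index the cell of the $N$-grid containing $x$. Let $\mathcal W_t$ be the finite set of functions
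$$
w(x)=1_A(x)\prod_{|B|=t}w_B(a_B(x)),
$$
where $A$ is a dyadic cube of side at least $1/L$ and each $w_B$ takes values $\pm1$. Let $\Lambda$ be the number of $k$-admissible pairs. Write $\mathsf P_U$ for conditional expectation given $a_U(x)$ under the uniform measure.

**Algorithm 1: Certified Conditional Feature Selection**

*Input:* the data, $r$, $q$, $k$, $L$ and $N$.

1. Keep observation $i$ with probability $c_0/\rho(X_i)$, so that the retained features are uniform. Split the retained sample in half.
2. On the first half, compute the class frequencies $\hat p$ in each cell of the $L$-grid, using a fixed vector in empty cells. Put $(j,x)$ in $\hat{\mathcal H}_1$ if some entry of $\hat p$ varies by more than $2n^{-1/4}$ along the line through $x$ in direction $j$.
3. For each $U$ with $|U|\le k$, give every point of the second half an independent uniform tag in $\{1,\dots,\lceil n/N^{|U|}\rceil\}$. Its *bucket* consists of $a_U(X)$ and its tag. Pair the first two points of each bucket that has at least two. Let $M_U$ be the number of pairs.
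4. For each $k$-admissible $(U,t)$, each $w\in\mathcal W_t$ and each $y$, put $Z=w(X)(1\{Y=y\}-\hat p(y\mid X))$. Let $\hat\theta$ be the average of the products $ZZ'$ over the $M_U$ pairs. Define
$$
\theta(p')=\big\|\mathsf P_U[w\,(p'-\hat p)(y\mid\cdot)]\big\|_2^2,\qquad
\delta_{U,t}^2=\frac{2\log(2L\Lambda|\mathcal Y||\mathcal W_t|)}{M_U}.
$$
Let $\mathcal C$ be the set of models $p'$ that satisfy all the constraints $|\hat\theta-\theta(p')|\le\delta_{U,t}$. Constraints with $M_U=0$ are omitted.
5. Consider the functions $\phi$ with values in $\{0,1/n,\dots,1\}$ for which each $\phi_j$ is constant on the cells of the $L$-grid. Call $\phi$ *certified* if $\langle\phi,1\rangle\ge1/L$ and
$$
\langle\phi,1_{\mathcal H_0^r(p')}\rangle\le(q-3/L)\langle\phi,1\rangle\quad\text{for all }p'\in\mathcal C .
$$
If none is certified, return the empty map. Otherwise let $\hat\phi$ maximize $\langle\phi,1_{\hat{\mathcal H}_1}\rangle$ among the certified functions.
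6. Partition $[d]\times[0,1)^d$ into finitely many pieces of $\mu$-measure at most $L^{-4}$, and draw an independent uniform variable for each piece. Return the set $\hat S$ of pairs $(j,x)$ whose variable is at most $\hat\phi_j(x)$.

The statistics used to choose $\hat\phi$ take finitely many values, so the output is measurable.

For a resolution of order $k\ge1$, let $N$ be the least power of two with $N\ge\max(L,1/r)$. For $k=0$, let $N=L$. In both cases, let $L\to\infty$ slowly enough that, for large $n$,
$$
L^d\le n^{1/4}\qquad\text{and}\qquad n^2\ge LN^k. \tag{3}
$$
These choices do not depend on the model.

**Theorem 3.1.** *Let $r_n$ have order $k$.*

1. *Algorithm 1 is valid at resolution $r_n$ for every $n$.*
2. *For every regular $p$ with $q_k(p)\ne q$, and every $\pi<\Pi_k(p)$, its output satisfies*
$$\mathbb P_p(\mathrm{Power}(\hat S)\ge\pi)\to1 .$$
3. *For every regular $p$ and every $\pi>\Pi_k(p)$, any sequence of procedures valid at resolution $r_n$ satisfies*
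$$\limsup_n\mathbb P_p(\mathrm{Power}(\hat S)\ge\pi)<1 .$$

Thus $\Pi_k(p)$ is the optimal power at each individual model, and a procedure designed for that particular $p$ cannot do better. We ask for power with probability tending to one because selecting everything with probability $q$, regardless of the data, is always valid.

For $k=d-1$, the power tends to one whenever $n^2r^{d-1}\to\infty$. By Proposition 2.1, pointwise control is already powerless when $nr^{d-1}\to0$.

## 4. Examples

We evaluate (2) in three cases, with proofs in Appendix A.4. The first shows that every step in Theorem 3.1 occurs.

**Proposition 4.1 (A full staircase).** *Let $X$ be uniform, let $Y\in\{-1,1\}$, and let*
$$
\mathbb E[Y\mid X=x]=(1-\varepsilon x_1-\varepsilon^2)\prod_{i=2}^d\operatorname{sign}(x_i-\tfrac12),\qquad q=\frac{\varepsilon}{2(d-1)},
$$
*with $\operatorname{sign}(0)=1$. For $0\le k\le d-2$,*
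$$
\lim_{\varepsilon\to0}\Pi_k=\frac{d-1}{d\,(d-1-k)} .
$$
*For all sufficiently small $\varepsilon$, we have $q>q_k$ for every $k$, and $0<\Pi_0<\Pi_1<\dots<\Pi_{d-1}=1$.*

When all effects are weak, the staircase collapses to one jump.

**Proposition 4.2 (Weak effects).** *Suppose $p(x)\ge(1-\delta)p_0$ entrywise for all $x$, where $p_0$ is a fixed probability vector and $\delta\in(0,1)$. Then $\Pi_k=0$ whenever $q<1-\delta^{(d-1-k)/d}$. In particular, if $p$ is regular and $\delta<(1-q)^d$, the optimal power jumps from zero to one at $r=n^{-2/(d-1)}$.*

For sparse binary models, the lowest steps have a simple form. Define the overlap along a line by
$$
o_j(x)=\sum_y\operatorname*{ess\,inf}_{x_j}p(y\mid x).
$$
For a binary response, this is one minus the range of the risk along the line. The same quantity appears in bounds on probabilities of causation (Tian and Pearl, 2000).

**Proposition 4.3 (Sparse binary models).** *Suppose $Y$ is binary, $p$ depends on only $s$ features, and $k+1\le(1-q)(d-s)$. Then $\Pi_k$ is the value of (2) with the single constraint $\langle\phi,o\rangle\le q\langle\phi,1\rangle$.*

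In this regime a valid procedure can reliably report a feature only if the reported features move the risk by at least $1-q$ on average. In the coarsest regime, effects of any fixed size are found.

## 5. Theoretical Analysis of the Resolution Limits

The proof rests on three propositions, which are proved in Appendix A. Throughout, $r_n$ has order $k$ and $L,N$ are chosen as in Section 3.2.

**What the Data Reveal.** Define
$$
D_n(p',p)=\max\big\|\mathsf P_U[w\,(p'-p)(y\mid\cdot)]\big\|_2,
$$
where the maximum is over $k$-admissible $(U,t)$, $w\in\mathcal W_t$ and $y\in\mathcal Y$.

**Proposition 5.1.** *Every model satisfies $\mathbb P_p(p\in\mathcal C)\ge1-1/L$. If $p$ is regular, then $\sup_{p'\in\mathcal C}D_n(p',p)$ and $\mu(\hat{\mathcal H}_1\triangle\mathcal H_1)$ tend to zero in probability.*

**Nearby Models Converge to Hidden Models.** Closeness in $D_n$ is much weaker than closeness in $L^1$. It still restricts where local nulls can lie.

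**Proposition 5.2.** *Let $p$ be regular and let $p_n$ be arbitrary models with $D_n(p_n,p)\to0$. For every $\phi$ with values in $[0,1]$,*
$$
\limsup_n\langle\phi,1_{\mathcal H_0^{r_n}(p_n)}\rangle\le\sup_{\nu\in\mathcal V_k(p)}\langle\phi,\nu\rangle .
$$

**Hidden Models Cannot Be Excluded.** Conversely, a valid procedure must guard against every hidden model.

**Proposition 5.3.** *Let $p$ be regular, $k\le d-2$, $\nu\in\mathcal V_k(p)$ and $b>0$. Any sequence of valid procedures satisfies*
$$
\limsup_n\ \mathbb E_p\left[1\{\mu(\hat S)\ge b\}\,\frac{\langle1_{\hat S},\nu\rangle}{\mu(\hat S)}\right]\le q .
$$

*Proof of Theorem 3.1.*

(1) Condition on $\hat\phi$. The variables $V=\mu(\hat S\cap\mathcal H_0^r)$ and $R=\mu(\hat S)$ have means $V_0=\langle\hat\phi,1_{\mathcal H_0^r}\rangle$ and $R_0=\langle\hat\phi,1\rangle\ge1/L$. Their variances are at most $L^{-4}$. Since $0\le V/R\le 1$ and
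$$
\frac VR-\frac{V_0}{R_0}=\frac{V-V_0}{R_0}+\frac VR\cdot\frac{R_0-R}{R_0},
$$
the conditional mean of the FDP is at most $V_0/R_0+2/L$. If $p\in\mathcal C$, this is at most $q-1/L$. By Proposition 5.1, the event $p\notin\mathcal C$ contributes at most $1/L$.

(2) If $q<q_k$, then $\Pi_k=0$ and there is nothing to prove. If $q>q_k$, some function satisfies the constraints in (2) with a uniform positive margin. Mixing it with a near-maximizer gives a $\phi$ with
$$
\sup_{\nu\in\mathcal V_k}\langle\phi,\nu\rangle<q\langle\phi,1\rangle,\qquad
\langle\phi,1_{\mathcal H_1}\rangle>\pi\mu(\mathcal H_1).
$$
Choose functions $\phi_n$ of the form used in step 5 with $\phi_n\to\phi$ in $L^1$.

By Proposition 5.1, there are numbers $\gamma_n\to0$ such that $\mathcal C\subset\{p':D_n(p',p)\le\gamma_n\}$ with probability tending to one. Proposition 5.2 holds for every sequence drawn from these sets, so it holds uniformly over them. Hence $\phi_n$ is certified with probability tending to one. On that event,
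$$
\langle\hat\phi,1_{\mathcal H_1}\rangle\ge\langle\phi_n,1_{\mathcal H_1}\rangle-2\mu(\hat{\mathcal H}_1\triangle\mathcal H_1).
$$
The last term and the rounding error in step 6 both tend to zero in probability.

(3) For $k=d-1$ the claim is trivial, so let $k\le d-2$. Suppose that the event $\mathcal E=\{\mathrm{Power}(\hat S)\ge\pi\}$ has probability tending to one along a subsequence. On $\mathcal E$ we have $\mu(\hat S)\ge b:=\pi\mu(\mathcal H_1)>0$. Put
$$
c_n=\mathbb E_p\left[\frac{1_{\mathcal E}}{\mu(\hat S)}\right],\qquad
\phi_n=\frac1{c_n}\,\mathbb E_p\left[\frac{1_{\mathcal E}\,1_{\hat S}}{\mu(\hat S)}\right].
$$
Then $0\le\phi_n\le1$, $\langle\phi_n,1_{\mathcal H_1}\rangle\ge b$ and $\langle\phi_n,1\rangle=\mathbb P_p(\mathcal E)/c_n$. Also $c_n\ge\mathbb P_p(\mathcal E)\to1$.

Proposition 5.3 therefore gives $\langle\phi_n,\nu\rangle\le q\langle\phi_n,1\rangle+o(1)$ for each $\nu\in\mathcal V_k$. Any weak limit point of $\phi_n$ in $L^2(\mu)$ is feasible in (2) and has value at least $\pi$. This contradicts $\pi>\Pi_k$. ∎

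## 6. Discussion

Once errors are counted across the population, the resolution of conditional feature selection is governed by pairs of observations. The relevant pairs are close in some of the features, and each additional feature in which they can be matched gives a new regime.

The theorem does not give the value at a transition itself, where $n^2r^k$ stays bounded away from zero and infinity. Validity at one resolution implies validity at all coarser ones, so that value lies between the two adjacent steps. The result also assumes a fixed dimension and a categorical response.

Algorithm 1 establishes what is statistically possible, and we make no claim that it can be run efficiently. For $t\ge1$ it searches over exponentially many sign functions. Whether polynomial-time procedures attain the same steps is open.

## A. Proofs

We use three standard tools.

**Aldous–Hoover representation** (Hoover, 1979; Aldous, 1981; Kallenberg, 2005, Chapter 7). Let $(W_\alpha)_{\alpha\in\mathbb N^d}$ be a random array with entries in a compact metric space. Suppose its law is invariant under separate permutations of the $d$ indices. Then it has the law of $\big(f((\xi_B(\alpha_B))_{B\subset[d]})\big)_\alpha$ for some measurable $f$ and independent uniform variables $\xi_B(\alpha_B)$.

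**Rademacher sums** (Ledoux and Talagrand, 1991, Chapters 4 and 6). Inserting independent random signs into a sum of independent centered vectors reduces the $L^m$ norm of its length by a factor of at most two. If $\Phi$ is a seminorm with $\Phi(c)\le\sigma|c|_2$ and $\epsilon$ is a vector of independent signs, Talagrand's inequality gives, for $m\ge2$,
$$
\|\Phi(\epsilon)\|_m\le\|\Phi(\epsilon)\|_2+C\sigma\sqrt m. \tag{4}
$$
If $\Phi$ is the absolute value of a linear form, Khintchine's inequality gives $\|\Phi(\epsilon)\|_m\le\sqrt m\,\|\Phi(\epsilon)\|_2$.

**Hoeffding decomposition.** A bounded function of finitely many independent variables is an orthogonal sum of bounded components, one for each subset of the variables. Each component depends only on its subset and integrates to zero in each variable of that subset. Conditional expectation given some variables keeps exactly the components that use only those variables.

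### A.1 Proof of Proposition 5.1

**Coverage.** Condition on the number of retained points and on the first half. Fix $(U,t,w,y)$. All buckets are equally likely. Hence, given $M_U=M$, the buckets that yield a pair form a uniformly random $M$-subset. Given the buckets of all points, the products $ZZ'$ are independent and lie in $[-1,1]$. The law of each depends only on its bucket.

Let $g(\beta)$ be the mean of $e^{\lambda ZZ'}$ in bucket $\beta$, and let $\bar g$ be its average over buckets. By Maclaurin's inequality, the average of $\prod g(\beta)$ over $M$-subsets is at most $\bar g^{M}$. For a uniformly random bucket, $ZZ'$ has mean $\theta(p)$, so Hoeffding's lemma gives $\bar g\le e^{\lambda\theta(p)+\lambda^2/2}$. Therefore
$$
\mathbb P\big(|\hat\theta-\theta(p)|>\delta\mid M_U=M\big)\le2e^{-M\delta^2/2}.
$$
A union bound gives $\mathbb P(p\notin\mathcal C)\le1/L$.

**The histogram.** Now let $p$ be regular. With probability tending to one, each half has at least $c_0n/3$ points. By (3), each cell of the $L$-grid then receives at least a constant multiple of $n^{3/4}$ points, again with probability tending to one. By Hoeffding's inequality, all entries of $\hat p$ are within $n^{-1/4}$ of the cell averages of $p$ with probability tending to one. Work on this event. In particular, $\|\hat p-p\|_2\to0$.

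If $(j,x)$ is interior to $\mathcal H_0^0$, the cell averages along its line are equal for large $L$, so $(j,x)\notin\hat{\mathcal H}_1$. For almost every $(j,x)\in\mathcal H_1$, the line contains two continuity points of $p$ with different values, so $(j,x)\in\hat{\mathcal H}_1$ for large $n$. The remaining pairs have measure zero. Thus $\mu(\hat{\mathcal H}_1\triangle\mathcal H_1)\to0$.

**The size of $\mathcal C$.** The number $K$ of buckets lies between $\max(n,N^{|U|})$ and twice that number. Each bucket yields a pair with probability at least a constant multiple of $n^2/K^2$. Multinomial counts are negatively associated, so $\operatorname{Var}M_U\le\mathbb EM_U$, conditionally on the retained sample size.

Admissibility gives $2t\le k$ and $|U|+t\le k$. By (3) and Chebyshev's inequality, with probability tending to one,
$$
M_U\ge c\min(n,n^2N^{-|U|})\ge c\sqrt L\,N^t .
$$
Since $\log|\mathcal W_t|\le C(N^t+\log L)$, all the $\delta_{U,t}$ tend to zero.

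If $p,p'\in\mathcal C$, then $\theta(p')\le\theta(p)+2\delta_{U,t}$ and $\theta(p)\le\|p-\hat p\|_2^2$. The corresponding term of $D_n(p',p)$ is at most $\sqrt{\theta(p')}+\sqrt{\theta(p)}$, which tends to zero uniformly. ∎

### A.2 Proof of Proposition 5.2

We pass to a limit by sampling, as in Austin (2008). Step 3 is the Cauchy–Schwarz argument of Gowers (2007), in the form for general set families used by Towsner (2017).

Restrict to a subsequence that realizes the upper limit. For $k\ge1$, let a bar denote averaging over the cells of the $N$-grid. For $k=0$, let it have no effect.

If $(j,x)\in\mathcal H_0^r(p_n)$, then $\bar p_n$ is almost everywhere constant along the line through $x$ in direction $j$. For $k=0$ this is immediate. For $k\ge1$ it holds because $1/N\le r$, so that $j$ is null throughout the cell of $x$.

**Step 1: a limit array.** Draw independent uniform variables $X_i(m)$ for $i\in[d]$ and $m\in\mathbb N$. For $\alpha\in\mathbb N^d$, put $X_\alpha=(X_i(\alpha_i))_i$. The array with entries
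$$
\Big(X_\alpha,\ \bar p_n(X_\alpha),\ \big(1\{(j,X_\alpha)\in\mathcal H_0^r(p_n)\}\big)_j\Big)
$$
takes values in a compact space and is separately exchangeable. Along a further subsequence, it converges in law to a separately exchangeable array $(X_\alpha,G_\alpha,(I_{j,\alpha})_j)$. Apply the Aldous–Hoover representation to this limit.

Two entries that share only their $i$th index have the same value of $X_i$. They are also conditionally independent and identically distributed given $(\xi_\emptyset,\xi_{\{i\}})$. Hence $X_i$ is a function of these two variables. The sequence $(X_i(m))_m$ is independent and uniform, so the law of large numbers shows that $X_i$ is uniform given $\xi_\emptyset$.

We may therefore draw $X_i$ first, and generate $\xi_{\{i\}}$ from $(\xi_\emptyset,X_i)$ and a fresh uniform variable. We rename this fresh variable $\xi_{\{i\}}$. The array now has the form
$$
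G_\alpha=G(X_\alpha,\xi(\alpha)),\qquad I_{j,\alpha}=I_j(X_\alpha,\xi(\alpha)),
$$
where all the $X_i(m)$ and $\xi_B(\alpha_B)$ are independent and uniform.

**Step 2: nulls persist.** Suppose $\alpha$ and $\alpha'$ differ only in coordinate $j$. The relations
$$
I_{j,\alpha}=I_{j,\alpha'},\qquad I_{j,\alpha}(G_\alpha-G_{\alpha'})=0
$$
are closed conditions that hold almost surely before the limit, so they hold in the limit. The first shows that $I_j$ does not depend on the variables averaged by $E_j$. The second then shows that $I_j\le1_{\Gamma_j}$ almost surely.

Convergence in law gives
$$
\int h(x)\,1\{(j,x)\in\mathcal H_0^r(p_n)\}\,dx\to\mathbb E[h(X)I_j]
$$
for continuous $h$, and hence for integrable $h$ by approximation. Take $h=\phi_j\rho$ and average over $j$. The upper limit in the proposition is then at most $\langle\phi,\nu\rangle$, where $\nu$ is the null profile of $G$. It remains to verify (1).

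**Step 3: $G$ has order $k$.** Fix an admissible $(U,t)$, a label $y$ and a dyadic cube $A$. Write $\mathcal D(U,t)=\{B_1,\dots,B_s\}$ and $F_n=1_A(\bar p_n-\bar p)(y\mid\cdot)$. We claim that, for large $n$ and all measurable $f_l$ with $|f_l|\le1$,
$$
\Big|\int F_n(x)\prod_{l=1}^sf_l(x_{B_l})\,dx\Big|\le D_n(p_n,p). \tag{5}
$$

For $k=0$, the only factor is a constant and the claim is immediate. For $k\ge1$, $F_n$ is constant on the cells of the $N$-grid. By conditioning on the position of $x$ within its cell, we may assume the same of each $f_l$. Merge the factors with $B_l\subset U$ into one function of $a_U$, and the others into functions of exactly $t$ coordinates. By multilinearity, it suffices to consider values $\pm1$ for the latter. The Cauchy–Schwarz inequality now gives (5).

For $\omega\in\{0,1\}^s$, choose an index $\alpha^\omega\in\mathbb N^d$ whose $i$th coordinate is an injective encoding of $(\omega_l)_{l:\,i\notin B_l}$. If $\omega_l=1$, then $\alpha^\omega$ and $\alpha^0$ can agree only in coordinates that belong to $B_l$. Condition on all sampled coordinates other than those of $X_{\alpha^0}$ and apply (5). This gives
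$$
\Big|\mathbb E\prod_\omega F_n(X_{\alpha^\omega})\Big|\le D_n(p_n,p)\to0 .
$$
Put $F_\alpha=1_A(X_\alpha)(G_\alpha(y)-p(y\mid X_\alpha))$. We have $\bar p\to p$ in $L^1$, and $p$ and $1_A$ are continuous almost everywhere. Passing to the limit yields
$$
\mathbb E\prod_\omega F_{\alpha^\omega}=0. \tag{6}
$$

Now let $g_l$ be any function of $(\xi_B)_{B\subset B_l}$ with $|g_l|\le1$. For $0\le l\le s$, define
$$
e_l=\mathbb E\prod_{\omega\in\{0,1\}^l\times\{0\}^{s-l}}\Big(F_{\alpha^\omega}\prod_{l'>l}g_{l'}(\xi(\alpha^\omega))\Big).
$$
Let $\mathcal G_l$ be generated by all $X_i(\cdot)$ with $i\in B_l$ and all $\xi_B(\cdot)$ with $B\subset B_l$. In $e_{l-1}$, the factors $g_l$ are $\mathcal G_l$-measurable. Let $R$ be the product of the other factors.

Setting $\omega_l=1$ throughout $R$ replaces its indices outside $B_l$ by fresh ones. This produces a conditionally independent copy $R'$ of $R$ given $\mathcal G_l$. Hence
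$$
e_{l-1}^2\le\mathbb E\big[(\mathbb E[R\mid\mathcal G_l])^2\big]=\mathbb E[RR']=e_l .
$$
By (6), $e_s=0$, so $e_0=0$. That is, $G(y)-p(y\mid X)$ is orthogonal to every product $1_A(X)\prod_lg_l$. These products span a dense subspace of the square-integrable functions of $X$ and $(\xi_B)_{B\in\mathcal D(U,t)}$. This proves (1). ∎

### A.3 Proof of Proposition 5.3

Call a family $\mathcal B$ of subsets of $[d]$ *invisible* if it is not contained in $\mathcal D(U,t)$ for any $k$-admissible $(U,t)$. The following lemma shows that the admissibility rule is sharp. Its proof uses iterated symmetrization, in the spirit of Giné et al. (2000).

**Lemma A.1.** *Let $\mathcal B$ be invisible. Let $\zeta_B(\beta)$, for $B\in\mathcal B$ and $\beta\in[N]^B$, be independent. For $a\in[N]^d$, let $H_a=h_a((\zeta_B(a_B))_{B\in\mathcal B})$, where $|h_a|\le1$ and $h_a$ integrates to zero in each argument for all values of the others. Then, for $m\ge2$,*
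$$
\Big\|N^{-d}\sum_aH_a\Big\|_m\le C_d\,m\,N^{-(k+1)/2}.
$$
*The bound remains true if, for each $B$, one variable $\zeta_B(\beta)$ is frozen at an arbitrary value.*

*Proof.* Let $B_*$ be a largest member of $\mathcal B$. Invisibility has two consequences.

- We have $2|B_*|\ge k+1$. Otherwise $(B_*,|B_*|)$ is admissible, and its visible family contains $\mathcal B$.
- If $V\supset B_*$ and $|V|\le k$, then some $B\in\mathcal B$ with $B\not\subset V$ has $|B|\ge k+1-|V|$. Indeed, let $t$ be the largest size of a member not contained in $V$, or zero if there is none. Then $t\le|V|$ and $\mathcal B\subset\mathcal D(V,t)$, which forces $|V|+t>k$.

For $V\subset[d]$, average $H_a$ over the indices outside $V$. Let $S_V$ be the root mean square of the result over $a_V$. We must bound $S_\emptyset$.

Fix $V$ and $B\in\mathcal B$. For $c=(c_\beta)_{\beta\in[N]^B}$, let $\Phi(c)$ be the value of $S_V$ when $H_a$ is replaced by $c_{a_B}H_a$. Then $\Phi$ is a seminorm, and Jensen's inequality gives
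$$
\Phi(c)\le N^{-|B|/2}|c|_2 .
$$
In particular, the frozen index contributes at most $N^{-|B|/2}$ to $S_V$. When $V=\emptyset$, it contributes at most $N^{-|B|}$.

Given all variables attached to sets other than $B$, the contributions of the unfrozen indices $\beta$ are independent centered vectors. By symmetrization, the length of their sum has $L^m$ norm at most $2\|\Phi(\epsilon)\|_m$. Here $\epsilon$ consists of independent signs, with a zero at the frozen index. Expanding the square gives
$$
\mathbb E_\epsilon\Phi(\epsilon)^2\le N^{-|B\setminus V|}S_{V\cup B}^2. \tag{7}
$$
Applying (4) conditionally on $\zeta$, we obtain
$$
\|S_V\|_m\le2N^{-|B\setminus V|/2}\|S_{V\cup B}\|_m+C\sqrt m\,N^{-|B|/2}. \tag{8}
$$

We claim that every $V\supset B_*$ satisfies
$$
\|S_V\|_m\le C_d\sqrt m\,N^{-(k+1-|V|)/2}. \tag{9}
$$
For $|V|\ge k+1$, this follows from $S_V\le1$. For smaller $V$, it follows by downward induction on $|V|$, using (8) with the set $B$ from the second consequence above.

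Finally take $V=\emptyset$ and $B=B_*$. Now $\Phi$ is the absolute value of a linear form. Khintchine's inequality and (7) give
$$
\|S_\emptyset\|_m\le N^{-|B_*|}+2\sqrt m\,N^{-|B_*|/2}\|S_{B_*}\|_m .
$$
The lemma follows from (9) and $2|B_*|\ge k+1$. ∎

We now prove the proposition. Let $G$ be a hidden model of order $k$ with profile $\nu$.

**Step 1: making the null regions thick.** Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^d$. Choose an $\ell$-grid that refines the grid in Definition 2.3. Take it so fine that each entry of $p$ varies by at most $\eta\inf_{x,y}p(y\mid x)$ on each cell.

Introduce further independent uniform variables $u_1,\dots,u_d,v_1,\dots,v_d$. Attach $u_i$ to the set $\{i\}$ and $v_j$ to the set $[d]\setminus\{j\}$. Let $\zeta_B$ consist of $\xi_B$ and the new variables attached to $B$. Put $\tilde x_i=(\lfloor\ell x_i\rfloor+u_i)/\ell$, and define
$$
\tilde G(x,\zeta)=
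\begin{cases}
p(\tilde x)+\eta^{-1}\big(p(x)-p(\tilde x)\big)&\text{if }v_j\le\varepsilon\text{ for all }j,\\
G(\tilde x,\xi)&\text{otherwise.}
\end{cases}
$$
By the choice of $\ell$, this is a probability vector.

Let $\mathcal D$ be the visible family of an admissible pair. By (1), the conditional mean of $\tilde G$ given $u$ and $(\xi_B)_{B\in\mathcal D}$ is
$$
\eta\,p(\tilde x)+p(x)-p(\tilde x)+(1-\eta)p(\tilde x)=p(x).
$$
Members of $\mathcal D$ have size at most $k\le d-2$, so no $v_j$ is attached to them. The conditional mean given $(\zeta_B)_{B\in\mathcal D}$ is therefore also $p(x)$. Consequently, the Hoeffding decomposition in the variables $\zeta_B$ has the form
$$
\tilde G(x,\zeta)-p(x)=\sum_{\mathcal B\text{ invisible}}F_{\mathcal B}(x,\zeta)\quad\text{almost surely}, \tag{10}
$$
with components bounded in terms of $d$.

**Step 2: a random model.** In this proof only, let $N$ be a multiple of $\ell$ with
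$$
Nr\to0\qquad\text{and}\qquad n^2N^{-(k+1)}\to0 .
$$
Such a choice exists because $n^2r^{k+1}\to0$. Draw independent copies $\zeta_B(\beta)$ of $\zeta_B$ for all $\beta\in[N]^B$. Write $\zeta(a)=(\zeta_B(a_B))_B$, and define
$$
p_\zeta(x)=\tilde G\big(x,\zeta(a(x))\big).
$$

Call $x$ *interior* if its distance to the boundary of its $N$-cell exceeds $r$. Interior points have probability $1-O(Nr)$.

Let $\mathcal A_{j,x}$ be the event that the variables $\zeta(a(x))$ satisfy $v_j>\varepsilon$ and $(\tilde x,\xi)\in\Gamma_j$. It has probability $(1-\varepsilon)\nu_j^\ell(x)$, where $\nu^\ell$ is the average of $\nu$ over the cells of the $\ell$-grid.

On $\mathcal A_{j,x}$, the second case in the definition of $\tilde G$ applies in all $N$ cells along direction $j$ through $x$. These cells share all variables that do not involve $j$. Their remaining variables are independent of the shared ones and have absolutely continuous laws. Hence $p_\zeta$ almost surely takes a single value on all these cells. For interior $x$, the event $\mathcal A_{j,x}$ thus implies $(j,x)\in\mathcal H_0^r(p_\zeta)$ almost surely.

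**Step 3: the data do not reveal the nulls.** Fix $x$ and condition on $\zeta(a(x))$. This freezes one variable for each $B$. Let $Q$ be the resulting mixture law of the data, and let $P$ be their law under $p$.

We use the second-moment method (Ingster and Suslina, 2003). For conditionally independent copies $\zeta$ and $\zeta'$,
$$
1+\chi^2(Q,P)=\mathbb E(1+T)^n,\qquad
T=\int\sum_y\frac{(p_\zeta-p)(y\mid z)\,(p_{\zeta'}-p)(y\mid z)}{p(y\mid z)}\,\rho(z)\,dz .
$$
Fix $\zeta'$, substitute (10) for $p_\zeta-p$, and split the integral over the cells of the $N$-grid. Since $\rho/p$ is bounded, each invisible family contributes a bounded multiple of an average covered by Lemma A.1. Therefore $\|T\|_m\le CmN^{-(k+1)/2}$ for all integers $m\ge1$. Using $m^m\le e^mm!$, we get
$$
\chi^2(Q,P)\le\mathbb Ee^{n|T|}-1\le\sum_{m\ge1}\big(Ce\,nN^{-(k+1)/2}\big)^m\to0 .
$$
So the total variation distance between $Q$ and $P$ tends to zero, uniformly in $x$ and over almost all frozen values.

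**Step 4: conclusion.** Put $\psi=1\{\mu(\hat S)\ge b\}\,1_{\hat S}/\mu(\hat S)$, so that $0\le\psi\le1/b$. The procedure is valid under every $p_\zeta$. Averaging over $\zeta$ and using Step 2 gives
$$
q\ge\int_{x\text{ interior}}\mathbb E\big[\psi(j,x)1_{\mathcal A_{j,x}}\big]\,d\mu(j,x).
$$
The event $\mathcal A_{j,x}$ is determined by $\zeta(a(x))$. By Step 3, the right side equals
$$
(1-\varepsilon)\,\mathbb E_p\langle\psi,\nu^\ell\rangle+o(1).
$$
Let $n\to\infty$. Then let $\ell\to\infty$, so that $\nu^\ell\to\nu$ in $L^1$. Finally let $\varepsilon\to0$. ∎

### A.4 Proofs for the Examples

No set of size greater than $k$ belongs to a visible family. Consider a function $G$ that uses only $x$, $\xi_\emptyset$ and variables $\xi_B$ with $|B|>k$. If its mean given $\xi_\emptyset$ is $p(x)$, it is therefore a hidden model of order $k$. All constructions below have this form.

**Proof of Proposition 4.1.** Write $\chi(x)$ for the product of signs and $\eta(x)=\varepsilon x_1+\varepsilon^2$. The model is regular, and every feature is non-null everywhere. Fix $k\le d-2$.

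*Upper bound.* Let $\phi$ be feasible in (2). Consider first the hidden model with $Y=1$ exactly when $\xi_{[d]\setminus\{1\}}\le p(1\mid x)$. It has $\nu_1=1-\varepsilon/2\ge1/2$. So feature $1$ contributes at most $2q$ to $\langle\phi,1\rangle$.

Next use $\xi_\emptyset$ to draw a set $B$ consisting of feature $1$ and $k$ uniformly chosen other features. Let $Y$ be a fair sign if $\xi_B\le\eta(x)$, and let $Y=\chi(x)$ otherwise. For $j\ge2$, this hidden model has
$$
\nu_j(x)\ge\frac{d-1-k}{d-1}\,\varepsilon x_1=2q(d-1-k)x_1 .
$$
Let $\bar\phi$ be the average of $\phi_2,\dots,\phi_d$, and put $s=\int\bar\phi$. Since $0\le\bar\phi\le1$, we have $\int x_1\bar\phi\ge s^2/2$. Feasibility gives
$$
\frac{d-1}{d}\,q(d-1-k)s^2\le q\Big(\frac{d-1}{d}\,s+2q\Big).
$$
Hence $s\le1/(d-1-k)+O(\varepsilon)$. The value of $\phi$ is at most $s(d-1)/d+2q$, which proves the upper bound.

*Lower bound.* Fix $0<s<1/(d-1-k)$ and let $A=\{x_1\le s\}$. Take $\phi_1=0$ and $\phi_j=1_A$ for $j\ge2$. We show that $\phi$ is strictly feasible for small $\varepsilon$.

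Let $G$ be any hidden model of order $k$, and let $g(x,\xi)$ be the mean of $Y$ under $G$. Put $f=1-\chi g\ge0$. By (1), its conditional mean given $x$ and any visible family is $\eta(x)\le2\varepsilon$. For $j\ge2$ we have $E_jf=1$ on $\Gamma_j$, because $\chi$ averages to zero in $x_j$. Thus $\mathbb P(\Gamma_j\cap A)=\mathbb E[f1_{\Gamma_j\cap A}]$. With $h=\sqrt f\,1\{f>\sqrt\varepsilon\}1_A$, it follows that
$$
(1-\sqrt\varepsilon)\,\mathbb P(\Gamma_j\cap A)\le\mathbb E[h^21_{\Gamma_j}].
$$

Condition on the signs of $x_i-\frac12$ for $i\ge2$, and let $E_j'$ be the corresponding conditional version of $E_j$. On $\Gamma_j$ we have $h=E_j'h$. The right side above is therefore at most $\mathbb E(E_j'h)^2$.

Take the Hoeffding decomposition of $h$ in the variables $x_i$ and $\xi_B$, given the signs. Say that a component *involves* feature $j$ if it uses $x_j$ or some $\xi_B$ with $j\in B$. The operator $E_j'$ removes exactly these components.

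A component that involves at least $k+1$ features survives at most $d-1-k$ of the operators $E_2',\dots,E_d'$. Since $h\le\varepsilon^{-1/4}f$, the other components have total squared norm at most
$$
\sum_{|U|=k}\mathbb E\big(\mathbb E[h\mid x,\ \xi_B,\ B\subset U]\big)^2=O(\varepsilon^{3/2}).
$$
Finally, $\mathbb Eh^2\le\mathbb E[f1_A]\le\varepsilon s^2/2+\varepsilon^2$. Uniformly in $G$, we obtain
$$
d\,\langle\phi,\nu\rangle=\sum_{j\ge2}\mathbb P(\Gamma_j\cap A)\le(d-1-k)\frac{\varepsilon s^2}{2}+O(\varepsilon^{3/2}).
$$
For small $\varepsilon$, this is less than $d\,q\langle\phi,1\rangle=\varepsilon s/2$. So $q>q_k$ and $\Pi_k\ge s(d-1)/d$. Letting $s$ increase to $1/(d-1-k)$ completes the proof. ∎

**Proof of Proposition 4.2.** The hypothesis on $q$ forces $k\le d-2$. Let $\mathcal E$ be the event that $\xi_B\le\delta^{1/\binom d{k+1}}$ for all $B$ of size $k+1$. It has probability $\delta$. Put $G=(p-(1-\delta)p_0)/\delta$ on $\mathcal E$, and $G=p_0$ otherwise.

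The event $\Gamma_j$ occurs whenever one of these inequalities fails for a set $B$ with $j\notin B$. Such sets form a fraction $(d-1-k)/d$ of all sets of size $k+1$. Hence $\nu_j\ge1-\delta^{(d-1-k)/d}>q$ everywhere, and only $\phi=0$ is feasible. ∎

**Proof of Proposition 4.3.** Every hidden model satisfies
$$
p(y\mid x)\ge\mathbb E_\xi[1_{\Gamma_j}E_jG(y)]
$$
almost everywhere. The right side does not depend on $x_j$, and its sum over $y$ is $\nu_j(x)$. Thus $\nu\le o$, and the single constraint implies all the constraints in (2).

Conversely, use $\xi_\emptyset$ to draw a uniformly random set $B$ of $k+1$ features among the $d-s$ unused ones. Let $Y=1$ exactly when $\xi_B\le p(1\mid x)$. This hidden model has $\nu_j=o_j$ for the $s$ used features, and $\nu_j\ge1-(k+1)/(d-s)\ge q$ for the others.

Given a feasible $\phi$, set it to zero on the unused features. Its value in (2) is unchanged, and $\langle\phi,\nu-q\rangle$ does not increase. The resulting function satisfies $\langle\phi,o\rangle\le q\langle\phi,1\rangle$. ∎
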